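\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\title{Lower Bounds on the Multiplicative Complexity of Cyclotomic
  Fast Fourier Transforms over Characteristic-2 Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\GF}{\mathrm{GF}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
  Cyclotomic fast Fourier transforms (CFFTs) compute discrete Fourier
  transforms (DFTs) over $\GF(2^m)$ with few multiplications. Their
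  convolutions have a common operand and can share multiplications,
  and once sharing is allowed, the known lower bounds do not exceed
  two multiplications per point. In this paper, we show that every
  algorithm with a single layer of multiplications by constants needs
  $(7/3-o(1))n$ of them for the length $n=2^m-1$, as the odd part of
  $m$ tends to infinity. This covers all CFFTs built from bilinear
  algorithms over $\GF(2)$, whatever their additive complexities. For
  odd $m$, the constant $7/3$ cannot be raised above $5/2$, and $5/2$
  is the exact constant for the single-layer algorithms whose post-
  and pre-addition matrices have a product of rank $o(n)$. For
  arbitrary linear algorithms, in which multiplications may be nested,
  we prove the lower bound $(2-o(1))n$ for all odd lengths $n$.
\end{abstract}

\section{Introduction}
Discrete Fourier transforms (DFTs) over characteristic-2 fields are a
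basic step in the encoding and decoding of Reed--Solomon codes. A
multiplication in these fields costs much more than an addition, so
DFT algorithms are usually compared first by their multiplicative
complexities.

The cyclotomic fast Fourier transforms (CFFTs) of Trifonov and
Fedorenko \cite{TF} reduce a DFT to short cyclic convolutions and
additions. Wu and Yan \cite{WY} proved that a CFFT of length $n=2^m-1$
needs only $O(n(\log n)^{\log_2\frac32})$ multiplications. Computing
the convolutions by the algorithms of Chudnovsky and Chudnovsky
\cite{CC,Survey} lowers this to $O(n)$, whereas the additive FFTs in
\cite{GM,SBG} use on the order of $n\log n$ multiplications or
more. For the even $m$ of practical interest, Fedorenko
\cite{Fedorenko} obtained further savings by nesting
multiplications. It is natural to ask how far the number of
multiplications per point can be reduced.

Two kinds of lower bounds are known. The first kind holds over every
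ground field. It includes Winograd's bound for polynomial products
\cite{Winograd}, its extension to systems of products with fixed
operands \cite{AW}, and the resulting bounds for the complex DFT
\cite{AFW}. Such bounds cannot exceed two multiplications per point,
because interpolation achieves this rate over large ground fields. The
second kind uses the small size of $\GF(2)$. A single multiplication
modulo a binary polynomial of degree $l$ needs $(3-o(1))l$ bilinear
multiplications \cite{LSW,Bshouty}, and $(3.52-o(1))l$ if the
polynomial is irreducible \cite{BD}. Hence a CFFT that computes its
convolutions \emph{separately} needs $(3-o(1))n$ multiplications.

However, a CFFT of length $2^m-1$ contains about $2^m/m$ convolutions
with the same fixed operand, and they need not be computed
separately. The bounds of the second kind do not extend to this
situation, as Sec.~\ref{sec:tight} shows. To our knowledge, no lower
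bound above $2n$ has been published for it.

In this paper, we prove such a bound. Every algorithm with one layer
of multiplications by constants needs $(7/3-o(1))n$ of them, as the
odd part of $m$ tends to infinity (Theorem~\ref{thm:main}). The proof
does not use bounds on codes. Its starting point is that the
conjugates of the vector of multipliers span a space that is closed
under squaring. The same argument bounds the bilinear complexity of
any number of products in $\GF(2^l)$ with a common operand
(Corollary~\ref{cor:shared}). For linear algorithms with nested
multiplications we prove the weaker bound $(2-o(1))n$, for all odd
lengths (Theorem~\ref{thm:linear}). Finally, an example with
$(5/2+o(1))n$ multiplications for odd $m$ shows that little room is
left above these bounds. We do not close the gap between $7/3$ and
$5/2$.

\section{Cyclotomic Fast Fourier Transforms}
\label{sec:CFFT}
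We first recall CFFTs and fix the model of computation. Let
$\alpha\in\GF(2^m)$ have order $n$. The DFT of a vector $\f$ is
$\bW\f$, where $\bW=(\alpha^{ij})_{0\le i,j<n}$ is invertible. Let
$\bS$ be the permutation matrix with
$(\bS\mathbf{v})_j=v_{2j\bmod n}$. Its cycles are the $k$ cyclotomic
cosets modulo $n$, and their sizes $m_0,\ldots,m_{k-1}$ divide $m$.
Raising every entry of $\bW$ to the power $2^i$ gives the matrix
\begin{equation}
  \label{eq:frob}
  \bW^{(2^i)}=\bS^i\bW .
\end{equation}
Every element $j$ of a coset of size $i$ satisfies $(2^i-1)j\equiv0
\pmod n$. Thus fewer than $2^{r+1}$ elements lie in cosets of size at
most $r$, and taking $r=\lfloor\frac12\log_2n\rfloor$ gives
\begin{equation}
  \label{eq:k}
  k=O(n/\log n)\quad\text{for all odd } n>1.
\end{equation}

A CFFT \cite{TF,WY} computes $\bW\f=\mathbf{A}\mathbf{L}\f'$. Here
$\f'$ is a reordering of $\f$, the matrix $\mathbf{A}$ is binary, and
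$\mathbf{L}$ is block diagonal. The $i$-th block of $\mathbf{L}$
performs an $m_i$-point cyclic convolution with a normal basis of
$\GF(2^{m_i})$, and cosets of equal size may use the same basis.

A \emph{linear algorithm} for the DFT is any sequence of additions and
multiplications by constants in $\GF(2^m)$ that computes $\bW\f$ from
$\f$. We count only the multiplications. The algorithm has \emph{one
  layer} if no product is used to form the operand of another
multiplication. A one-layer algorithm with $t$ multiplications is thus
an identity
\begin{equation}
  \label{eq:layer}
  \bW=\bB+\bQ\bD\bP,\qquad \bD=\diag(c_1,\ldots,c_t),
\end{equation}
where $c_j\in\GF(2^m)$ and the matrices $\bB$, $\bP$, $\bQ$ are
binary. We call $\bP$ and $\bQ$ the pre- and post-addition
matrices. Every CFFT whose convolutions are computed by bilinear
algorithms over $\GF(2)$, separately or jointly, has this form. Our
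lower bounds assume nothing about the use of cosets or about the
addition network.

\section{Multiplicative Complexities of DFTs over Characteristic-2
  Fields}
\label{sec:complexity}
We write $m=2^em'$ with $m'$ odd. The characteristic polynomial of
$\bS$ is $\prod_i(x^{m_i}-1)$. Let $\nu$ be the number of its
irreducible factors over $\GF(2)$, counted with multiplicity. The
factors of $x^{m'}-1$ correspond to the cyclotomic cosets modulo
$m'$. By \eqref{eq:k}, the polynomial $x^m-1=(x^{m'}-1)^{2^e}$
therefore has $O(m/\log m')$ factors. There are at most $n/m$ cosets
of size $m$, and the smaller cosets contain fewer than $2^{m/2+1}$
elements. Hence
\begin{equation}
  \label{eq:nu}
  \nu=O(n/\log m')\quad\text{when } n=2^m-1 \text{ and } m'>1.
\end{equation}

\subsection{One-Layer Algorithms}
\label{sec:one}
Let $\FF$ be the algebraic closure of $\GF(2)$. We multiply vectors in
$\FF^t$ componentwise, and write $bX=\{bx:x\in X\}$ for a vector $b$
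and a subspace $X$. Orthogonality refers to the pairing $\langle
x,y\rangle=\sum_jx_jy_j$, which satisfies $\langle
bx,y\rangle=\langle x,by\rangle$.

Before giving the bound, we prove a lemma that contains its main
step. In the application, $X$ comes from the pre-additions and $Y$
from the post-additions. The relation $bX\subseteq Y^\perp$ alone
gives the classical bound $t\ge2d$, and the improvement comes from the
conditions on the squares $b^2$, $b^4$ and $a_j^2$. Intersecting a
space with its multiples, as we do below, is a familiar device from
Kneser-type theorems for codes (see, e.g., \cite{MZ}).

\begin{lem}
  \label{lem:key}
  Let $X=X_0\oplus X_1$ and $Y=Y_0\oplus Y_1$ be subspaces of $\FF^t$
  with $\dim X_j=\dim Y_j=h_j$, and let $d=h_0+h_1$. Let
  $b,a_0,a_1\in\FF^t$, where $b$ has no zero component. Suppose that,
  for $j=0,1$,
  \begin{enumerate}
  \item[(a)] $bX+b^2X+b^4X\subseteq Y^\perp$;
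  \item[(b)] $a_jX_j\subseteq Y^\perp$ and $a_jY_j\subseteq X^\perp$;
  \item[(c)] the form $\langle a_j^2x,y\rangle$ is nondegenerate on
    $X_j\times Y_j$.
  \end{enumerate}
  Then $t\ge\frac73d$. Moreover, $t+z\ge\frac52d$, where $z$ is the
  rank of the pairing on $X\times Y$.
\end{lem}

\begin{proof}
  The hypotheses are symmetric in $X$ and $Y$, and a prime will denote
  the quantity obtained by exchanging them. The space $X^\circ=X\cap
  Y^\perp$ has dimension $d-z$, and so does $Y^\circ=Y\cap
  X^\perp$. These are the two kernels of the pairing on $Y^\perp\times
  X^\perp$. Therefore the quotients $Z=Y^\perp/X^\circ$ and
  $Z'=X^\perp/Y^\circ$ are paired nondegenerately, and both have
  dimension
  $$w=t-2d+z.$$
  For a subspace $U\subseteq Y^\perp$, let $[U]$ be the dimension of
  its image in $Z$. Since $U\cap X^\circ=U\cap X$, we have
  $$[U]=\dim U-\dim(U\cap X)=\dim(U+X)-d.$$

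  By (b), (c) and $\langle a_jx,a_jy\rangle=\langle a_j^2x,y\rangle$,
  multiplication by $a_j$ maps $X_j$ injectively into $Z$. Hence $w\ge
  \max(h_0,h_1)\ge d/2$, which is the second claim. We prove the first
  claim in four steps.

  \emph{Step 1.} Let $\rho=[b^2X]$. By (a), $\langle
  b^2x,b^2y\rangle=\langle b^4x,y\rangle=0$ for $x\in X$ and $y\in
  Y$. Thus the images of $b^2X$ in $Z$ and of $b^2Y$ in $Z'$ are
  orthogonal, and
  \begin{equation}
    \label{eq:rho}
    \rho+\rho'\le w .
  \end{equation}

  \emph{Step 2.} Let $K_1=\{x\in X:bx\in X\}$ and $K_2=\{x\in
  K_1:b^2x\in X\}$. Since $b$ is invertible,
  $$bK_1=X\cap bX,\qquad b^2K_2=X\cap bX\cap b^2X .$$
  By (a), both $X\cap bX$ and $X\cap b^2X$ lie in $X^\circ$. The
  second of them has dimension $d-\rho$, and so has codimension
  $\rho-z$ in $X^\circ$. It follows that $\dim K_1-\dim
  K_2\le\rho-z$. Let $g_j$ be the codimension of $X_j\cap K_2$ in
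  $X_j$. The codimension of $X_j\cap K_1$ in $X_j$ is $[bX_j]$, and
  $(X_j\cap K_1)/(X_j\cap K_2)$ embeds in $K_1/K_2$. Therefore
  \begin{equation}
    \label{eq:g}
    g_j\le[bX_j]+\rho-z .
  \end{equation}

  \emph{Step 3.} Let $U=bX+b^2X$. Since $U\subseteq Y^\perp$, we have
  $\dim(U\cap X)\le d-z$. Since $b$ is invertible, $\dim
  U=\dim(X+bX)=d+[bX]$. Together these give $[U]-[bX]\ge z$. Now let
  $f_j=[bX_j+b^2X_j]$. The image of $U$ in $Z$ is spanned by the
  images of the two spaces $bX_j+b^2X_j$, and the $j$-th of them has
  dimension at most $f_j-[bX_j]$ modulo the image of $bX$. Hence
  $\sum_j(f_j-[bX_j])\ge z$, and \eqref{eq:g} yields
  \begin{equation}
    \label{eq:fg}
    (f_0-g_0)+(f_1-g_1)\ge3z-2\rho .
  \end{equation}

  \emph{Step 4.} Let $x\in X_j\cap K_2$, $y\in Y_j$ and
  $i\in\{1,2\}$. Then $b^ix\in X$ and $a_jy\in X^\perp$, so
  $$\langle a_jx,b^iy\rangle=\langle b^ix,a_jy\rangle=0 .$$
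  The image of $a_j(X_j\cap K_2)$ in $Z$ has dimension $h_j-g_j$, and
  we have just shown that it is orthogonal to a subspace of $Z'$ of
  dimension $f_j'$. This and the symmetric argument give
  $$h_j-g_j+f_j'\le w,\qquad h_j-g_j'+f_j\le w\qquad(j=0,1).$$
  Adding these four inequalities and applying \eqref{eq:fg}, its
  primed version, and \eqref{eq:rho}, we obtain
  $$2d\le4w-6z+2(\rho+\rho')\le6(w-z)=6(t-2d).$$
  Thus $14d\le6t$.
\end{proof}

We now find such spaces and vectors in an arbitrary one-layer
algorithm.

\begin{thm}
  \label{thm:main}
  Every one-layer algorithm \eqref{eq:layer} for an $n$-point DFT over
  $\GF(2^m)$ satisfies
  $$t\ge\tfrac73(n-3\nu)\qquad\text{and}\qquad
  t+\rk(\bQ\bP)\ge\tfrac52(n-3\nu).$$
  In particular, if $n=2^m-1$ and the odd part of $m$ tends to
  infinity, then $t\ge(\frac73-o(1))n$ and
  $t+\rk(\bQ\bP)\ge(\frac52-o(1))n$.
\end{thm}

\begin{proof}
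  A multiplication by $0$ or $1$ can be absorbed into $\bB$. This
  lowers $t$ by one and raises $\rk(\bQ\bP)$ by at most one, so we may
  assume that no $c_j$ lies in $\GF(2)$.

  \emph{Conjugates of the multipliers.} Let $c=(c_1,\ldots,c_t)$. For
  $p=\sum_ip_ix^i\in\FF[x]$, define
  $$\widehat p=\sum\nolimits_ip_ic^{2^i}\in\FF^t,\qquad
  p^*=\sum\nolimits_ip_i^2x^{i+1}.$$
  In characteristic two, $(\widehat p\,)^2=\widehat{p^*}$ and
  $p^*(1)=p(1)^2$. Since $\bB$, $\bP$ and $\bQ$ are binary,
  \eqref{eq:frob} and \eqref{eq:layer} give
  $\bS^i\bW=\bB+\bQ\bD^{2^i}\bP$ for all $i\ge0$. If $p(1)=0$, then
  $\bB$ cancels in the combination of these identities with
  coefficients $p_i$. Therefore, for all $u,v\in\FF^n$,
  \begin{equation}
    \label{eq:pair}
    \bigl\langle\,\widehat p\,(\bP\bW^{-1}u),\ \bQ^Tv\bigr\rangle
    =v^Tp(\bS)u\qquad\text{whenever } p(1)=0 .
  \end{equation}

  \emph{The spaces.} Let $R\subset\FF$ be the set of $m'$-th roots of
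  unity. Since $\bS^m=\mathbf{I}$, the space $\FF^n$ is the direct sum
  of the spaces $E_\zeta=\ker(\bS-\zeta\mathbf{I})^{2^e}$ with
  $\zeta\in R$. The spaces $E'_\zeta$ defined in the same way from
  $\bS^T$ form the dual decomposition. Squaring permutes $R$. In each
  of its cycles we pick one root $\zeta$, and we say that
  $\zeta^{2^i}$ has \emph{position} $i$, where $i\ge0$ is less than
  the length of the cycle. The root $1$ has position $0$. A cycle is
  the set of roots of an irreducible binary polynomial, and $\dim
  E_\zeta$ is the multiplicity of this polynomial in the
  characteristic polynomial of $\bS$. Hence the roots of any one
  position account for at most $\nu$ dimensions.

  For $j=0,1$, let $T_j$ be the set of roots whose position is at
  least $3$ and congruent to $j$ modulo $2$. Let $h_j=\sum_{\zeta\in
    T_j}\dim E_\zeta$, so that $d=h_0+h_1\ge n-3\nu$, and put
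  $$X_j=\bP\bW^{-1}\bigoplus_{\zeta\in T_j}E_\zeta,\qquad
  Y_j=\bQ^T\bigoplus_{\zeta\in T_j}E'_\zeta .$$
  The matrix $\bS-\mathbf{I}$ is invertible on $E_\zeta$ for
  $\zeta\ne1$. So \eqref{eq:pair} with $p=x-1$ shows that $X=X_0+X_1$
  and $Y=Y_0+Y_1$ have dimension $d$. Both sums are therefore direct,
  with $\dim X_j=\dim Y_j=h_j$. The pairing on $X\times Y$ has rank
  $z\le\rk(\bQ\bP)$.

  \emph{The vectors $a_j$.} For $J\subseteq R$, let
  $p_J=\prod_{\zeta\in R\setminus J}(x-\zeta)^{2^e}$ and
  $J^2=\{\zeta^2:\zeta\in J\}$. Then $p_J^*=x\,p_{J^2}$. The matrix
  $p_J(\bS)$ is invertible on $E_\zeta$ for $\zeta\in J$ and zero on
  $E_\zeta$ otherwise, and the same holds for its transpose on
  $E'_\zeta$. Define $J_j$ by $J_j^2=T_j$, and let
  $a_j=\widehat{p_{J_j}}$. The positions in $J_j$ are at least $2$ and
  have parity opposite to $j$. Thus $p_{J_j}(1)=0$ and $J_j\cap
  T_j=\emptyset$, and \eqref{eq:pair} gives condition (b) of
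  Lemma~\ref{lem:key}. The vector $a_j^2$ corresponds to the
  polynomial $x\,p_{T_j}$, so \eqref{eq:pair} also gives
  condition~(c).

  \emph{The vector $b$.} Let $J$ be the set of roots of position $0$,
  and let $p$ be any multiple of $(x-1)p_J$. The polynomials $p$,
  $p^*$ and $p^{**}$ vanish at $1$, and they are multiples of $p_J$,
  $p_{J^2}$ and $p_{J^4}$, respectively. All positions in $J\cup
  J^2\cup J^4$ are at most $2$. By \eqref{eq:pair}, the vector
  $b=\widehat p$ satisfies condition (a).

  It remains to choose $p$ so that $b$ has no zero component. A vector
  space over the infinite field $\FF$ is not a finite union of proper
  subspaces. So it suffices to show that no fixed component, say the
  $j$-th, vanishes for all multiples $p$ of $(x-1)p_J$. Suppose that
  it does. Then the periodic sequence $(c_j^{2^i})_{i\ge0}$ satisfies
  the linear recurrence with polynomial $(x-1)p_J$, and its monic
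  minimal recurrence polynomial $\psi\in\FF[x]$ divides
  $(x-1)p_J$. Squaring the terms only shifts the sequence. Hence
  squaring the coefficients of $\psi$ gives another monic recurrence
  polynomial of the same degree, and so $\psi$ is binary. Its roots
  thus form a union of cycles. But $1$ is a simple root of $(x-1)p_J$,
  and every other cycle has a member that is not a root at
  all. Therefore $\psi$ divides $x-1$ and $c_j^2=c_j$, a
  contradiction.

  Lemma~\ref{lem:key} now gives both inequalities, and \eqref{eq:nu}
  gives their asymptotic forms.
\end{proof}

The lemma also applies to field multiplication itself. The following
bound holds however many products share the operand.

\begin{cor}
  \label{cor:shared}
  For all $l\ge3$ and $\kappa\ge1$, a bilinear algorithm over $\GF(2)$
  that computes $\theta x_1,\ldots,\theta x_\kappa$ from
  $\theta,x_1,\ldots,x_\kappa\in\GF(2^l)$ has at least
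  $\frac73\kappa(l-3)$ multiplications.
\end{cor}

\begin{proof}
  Write the nonzero linear forms in $\theta$ used by the algorithm as
  $\Tr(c_j\theta)$, $1\le j\le t$, and define $c$ and $\bD$ as
  above. The binary matrix of $(x_i)\mapsto(\theta x_i)$ equals
  $\bQ\diag(\Tr(c_j\theta))\bP=\sum_{i<l}\theta^{2^i}\bQ\bD^{2^i}\bP$. Over
  $\FF$, it also equals $\sum_{i<l}\theta^{2^i}\Pi_i$, where the
  $\Pi_i$ are fixed complementary projections of rank $\kappa$. The
  maps $\theta\mapsto\theta^{2^i}$ are linearly independent, so
  $\bQ\bD^{2^i}\bP=\Pi_i$. Let $T_j=\{i:3\le i<l,\ i\equiv j\bmod
  2\}$. Apply Lemma~\ref{lem:key} with $b=c$ and $a_j=\sum_{i\in
    T_j}c^{2^{i-1}}$, taking for $X_j$ and $Y_j$ the column spaces of
  $\bP\sum_{i\in T_j}\Pi_i$ and $\bQ^T\sum_{i\in T_j}\Pi_i^T$. Here
  $d=\kappa(l-3)$.
\end{proof}

\subsection{Algorithms with Nested Multiplications}
\label{sec:nested}
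Bounds for bilinear algorithms do not carry over to nested
multiplications. For example, a coset of size $4$ costs five
nontrivial multiplications with a bilinear algorithm, but only four
with the algorithm in \cite{Fedorenko}. We use the classical
substitution method \cite{Winograd,AW}, and for odd $m$ the result
below is the expected analogue of the bounds in \cite{AW,AFW}. The
difficulty lies in the repeated factors of $x^m-1$, since
multiplications by constants from small subfields can then escape the
usual count. We handle them by applying the count over a well-chosen
subfield.

Let $F=\GF(q)$, $q=2^l$, be a subfield of $\GF(2^m)$. The \emph{depth}
of $c\in\GF(2^m)$ over $F$ is the dimension of the $F$-span of
$c,c^q,c^{q^2},\ldots$ in the quotient space $\GF(2^m)/F$.

\begin{lem}
  \label{lem:depth}
  Let $c_1,\ldots,c_r$ be the multipliers outside $F$ in a linear
  algorithm for the DFT, in order of use. Then there is a set
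  $I\subseteq\{1,\ldots,r\}$ such that $r+|I|\ge2(n-lk)$ and the
  depths of the $c_j$ with $j\in I$ sum to at most $n$.
\end{lem}

\begin{proof}
  The $j$-th of these multiplications computes $v_j=c_ju_j$, where
  $u_j$ is an $F$-linear combination of the inputs and
  $v_1,\ldots,v_{j-1}$. The output is $\bW\f=\bB\f+\bQ\mathbf{v}$,
  where $\bB$ and $\bQ$ now have entries in $F$. For $0\le j\le r$,
  let $X_j\subseteq F^n$ consist of the inputs on which
  $u_1,\ldots,u_j$ vanish. Let $Y_j\subseteq F^n$ consist of the
  vectors $y$ for which $y^T\bQ$ vanishes in all components after the
  $j$-th. Then
  \begin{equation}
    \label{eq:cut}
    y^T\bW x\in F\qquad\text{for } x\in X_j,\ y\in Y_j .
  \end{equation}
  On $X_{j-1}$ the form $u_j$ takes values in $F$, so $X_j$ has
  codimension at most one in $X_{j-1}$. Likewise $Y_{j-1}$ has
  codimension at most one in $Y_j$.

  We have $X_0=Y_r=F^n$. By \eqref{eq:cut}, the vectors $\bW x$ with
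  $x\in X_r$ and $y^T\bW$ with $y\in Y_0$ have entries in $F$. By
  \eqref{eq:frob}, this gives $(\bS^l-\mathbf{I})\bW x=0$ and
  $y^T(\bS^l-\mathbf{I})=0$. The permutation $\bS^l$ has at most $lk$
  cycles, so $X_r$ and $Y_0$ have dimension at most $lk$. Each of the
  two chains therefore changes at $n-lk$ or more indices. Let $I$ be
  the set of indices at which both change. Then $r+|I|\ge2(n-lk)$.

  For $j\in I$, choose $x_j\in X_{j-1}\setminus X_j$ and $y_j\in
  Y_j\setminus Y_{j-1}$, scaled so that $y_j^T\bW x_j\in c_j+F$. Let
  $M_j$ be the $F$-span of the row vectors $y_i^T\bS^{lh}$ with $i\in
  I$, $i\le j$ and $h\ge0$. By \eqref{eq:frob},
  $$y_i^T\bS^{lh}\bW x_j=(y_i^T\bW x_j)^{q^h},$$
  and by \eqref{eq:cut} this lies in $F$ when $i<j$. Thus the map
  $y^T\mapsto y^T\bW x_j$ from $M_j$ to $\GF(2^m)/F$ vanishes on
  $M_{j-1}$, and its rank is the depth of $c_j$. Hence this depth is
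  at most $\dim M_j-\dim M_{j-1}$, and the depths sum to at most $n$.
\end{proof}

\begin{thm}
  \label{thm:linear}
  Every linear algorithm for an $n$-point DFT over $\GF(2^m)$ has at
  least $(2-o(1))n$ multiplications, as the odd length $n$ tends to
  infinity, uniformly in $m$.
\end{thm}

\begin{proof}
  Let the algorithm have $t$ multiplications, and fix an integer
  $s\ge1$. Put $F_0=\GF(2)$, and let $F_{i+1}$ be the subfield of
  $\GF(2^m)$ generated by all elements of depth at most $s$ over
  $F_i$; it contains $F_i$. Such an element has at most $|F_i|^{s+1}$
  conjugates over $F_i$, so $[F_{i+1}:F_i]$ divides
  $(|F_i|^{s+1})!$. Hence the degrees of $F_0,\ldots,F_s$ over
  $\GF(2)$ are bounded by a number $l(s)$ that depends only on $s$.

  For some $i<s$, at most $t/s$ of the multipliers lie in
  $F_{i+1}\setminus F_i$. Apply Lemma~\ref{lem:depth} with
  $F=F_i$. The multipliers outside $F_{i+1}$ have depth greater than
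  $s$, so at most $n/s$ of them are indexed by $I$. Therefore
  $|I|\le(t+n)/s$ and $t+(t+n)/s\ge2(n-l(s)k)$, which gives
  $$t\ge\frac{2s-1}{s+1}\,n-2l(s)k .$$
  By \eqref{eq:k} we have $k=o(n)$, and $s$ is arbitrary.
\end{proof}

\subsection{Discussions}
Tab.~\ref{tab:cmp} collects the bounds for $n=2^m-1$. Its first row is
known: the lower bound is Bshouty's theorem for the modulus
$(x^m-1)/(x-1)$, applied to each coset of size $m$. The upper bounds
in the other rows come from Sec.~\ref{sec:tight}.

\begin{table}[htb]
  \centering
  \caption{Multiplicative complexities of $(2^m-1)$-point DFTs and
    their restrictions. Terms of order $o(n)$ are omitted, and $m'$ is
    the odd part of $m$.}
  \label{tab:cmp}
  \medskip
  \begin{tabular}{|l|c|c|c|c|}
    \hline
    Algorithms & Lower bound & Restriction & Upper bound & Restriction\\
    \hline
    CFFTs, separate convolutions & $3n$ \cite{Bshouty} & none &
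    $O(n)$ \cite{CC,Survey} & none\\
    \hline
    One layer, $\rk(\bQ\bP)=o(n)$ & $5n/2$ & $m'\to\infty$ & $5n/2$ & $m$ odd\\
    \hline
    One layer & $7n/3$ & $m'\to\infty$ & $5n/2$ & $m$ odd\\
    \hline
    All linear algorithms & $2n$ & none & $5n/2$ & $m$ odd\\
    \hline
  \end{tabular}
\end{table}

The condition $m'\to\infty$ holds along the odd integers, and also
along a set of integers of density one. It excludes $m=2^e$, for which
we have only Theorem~\ref{thm:linear}. Our bounds are of asymptotic
interest, and their error terms are large for $m\le12$.

The condition $\bQ\bP=0$ says that the output is unchanged when the
same constant is added to all multipliers. By Theorem~\ref{thm:main},
a one-layer algorithm with $(5/2-\epsilon)n$ multiplications must be
far from having this property: it needs
$\rk(\bQ\bP)\ge(\epsilon-o(1))n$ as $m'\to\infty$. We do not know
whether such algorithms exist, nor whether nested multiplications can
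go below $7n/3$.

In \cite{WY}, the total complexity counts one multiplication as $2m-1$
additions. With this weight, Theorem~\ref{thm:linear} shows that every
linear algorithm of length $n=2^m-1$ has total complexity at least
$(4-o(1))n\log_2n$.

\section{Tightness of the Bounds}
\label{sec:tight}
We now show that the second bound in Theorem~\ref{thm:main} is
attained for odd $m$. The example uses the description of Reed--Muller
codes by exponents of small binary weight \cite{KLP}. It also uses the
fact, exploited in \cite{GW} to repair Reed--Solomon codes, that a
trace polynomial takes binary values and has degree half the field
size. Let $V(l,r)=\sum_{i\le r}\binom li$.

\begin{lem}
  \label{lem:batch}
  Let $1\le r\le l-2$ and $\kappa=V(l-1,r)$. The products $\theta
  x_1,\ldots,\theta x_\kappa$ in $\GF(2^l)$ have a bilinear algorithm
  over $\GF(2)$ with $l\,(V(l,r+1)+V(l-2,r))$ multiplications, whose
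  pre-addition matrix for the $x_i$ and post-addition matrix satisfy
  $\bQ\bP=0$.
\end{lem}

\begin{proof}
  Let $\mathcal R(j,r)$ be the span over $\GF(2^l)$ of the monomials
  $T^i$ with $0\le i<2^j$ and $i$ of binary weight at most $r$. For
  $j\le l$, its members are determined by their values on $\GF(2^l)$.
  Hence there is an \emph{information set} of $V(j,r)$ points, on
  which their values can be prescribed freely and determine them. Let
  $H$ and $J$ be information sets for $\mathcal R(l,r+1)$ and
  $\mathcal R(l-2,r)$, respectively.

  Let $\tau(T)=\sum_{i<l}\theta^{2^i}T^{2^i}$. For $h\in\GF(2^l)$, the
  value $\tau(h)=\Tr(\theta h)$ is a binary linear form in $\theta$,
  so multiplying a field element by it costs $l$ multiplications. If
  $g=\sum_ig_iT^i\in\mathcal R(l-1,r)$, then $\tau g\in\mathcal
  R(l,r+1)$. Thus the products $\tau(h)g(h)$ with $h\in H$ give all
  the coefficients of $\tau g$. We extract two kinds of products from
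  them.

  First, for $2^{l-2}\le i<2^{l-1}$, the coefficient of
  $T^{i+2^{l-1}}$ in $\tau g$ is $\theta^{2^{l-1}}g_i$, because $\deg
  g<2^{l-1}$. Its square is $\theta g_i^2$. Second, the derivative of
  $\tau$ is $\theta$, so
  $$\theta g(h)=(\tau g)'(h)+\tau(h)g'(h).$$
  For each $h\in J$, this costs one more product by a trace.

  The $V(l-2,r-1)$ elements $g_i^2$ with $i\ge2^{l-2}$ and the
  $V(l-2,r)$ values $g(h)$ with $h\in J$ can be prescribed
  independently, and they determine $g$. We set them equal to
  $x_1,\ldots,x_\kappa$. Apart from the $|H|+|J|$ products by traces,
  all maps used, including squares and square roots, are fixed
  $\GF(2)$-linear maps on coordinates.

  Finally, $\bQ\bP$ is the map obtained by replacing every $\tau(h)$
  by $1$. The interpolation then returns $g$ itself. Its coefficients
  of degree at least $2^{l-1}$ vanish, and $g'(h)+g'(h)=0$, so all
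  outputs are zero.
\end{proof}

\begin{thm}
  \label{thm:tight}
  For odd $m\to\infty$ and $n=2^m-1$, there is a one-layer CFFT with
  $t\le(\frac52+o(1))n$ and $\rk(\bQ\bP)=o(n)$. Hence the minimum of
  $t+\rk(\bQ\bP)$ over all one-layer algorithms for these lengths is
  $(\frac52+o(1))n$.
\end{thm}

\begin{proof}
  In Lemma~\ref{lem:batch}, take $r=\lfloor l/2-l^{2/3}\rfloor$ and
  let $l\to\infty$. Since $r/l\to1/2$, any fixed number of consecutive
  binomial coefficients $\binom{l-2}{i}$ around $i=r$ are
  asymptotically equal. Each of them is therefore $o(V(l-2,r))$, and
  $V(l-2,r\pm1)\sim V(l-2,r)$. Pascal's rule gives
  $\kappa\sim2V(l-2,r)$ and $V(l,r+1)\sim4V(l-2,r)$. The cost is thus
  $(\frac52+o(1))l$ multiplications per product. By Hoeffding's
  inequality, $\kappa\le2^l\exp(-2l^{1/3})$. This bound increases with
  $l$, so $\kappa=o(n/m)$ uniformly for $l\le m$.

  Now use the same normal basis for all cosets of size $m$. As $m$ is
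  odd, $x^m-1$ is squarefree. By the Chinese remainder theorem over
  $\GF(2)$, each of these convolutions splits into products in fields
  $\GF(2^l)$ whose degrees sum to $m$. In each field, the at most
  $n/m$ products have a common fixed operand. Their coordinates lie in
  $\GF(2^m)$, where bilinear identities over $\GF(2)$ remain valid.

  For each field with $l>\frac12\log_2m$, apply Lemma~\ref{lem:batch}
  to batches of $\kappa$ cosets, padding the last batch with
  zeros. This takes at most $(\frac52+o(1))n$ multiplications in total
  and contributes nothing to $\bQ\bP$. The degrees of the remaining
  fields sum to at most $2\sqrt m$, and the smaller cosets contain
  fewer than $2^{m/2+1}$ elements. Computing these parts directly
  takes $O(n\log m/\sqrt m+m2^{m/2})=o(n)$ multiplications, each of
  which adds at most one to $\rk(\bQ\bP)$. The last claim follows from
  Theorem~\ref{thm:main}.
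\end{proof}

\begin{thebibliography}{99}
\bibitem{TF} P.~V. Trifonov and S.~V. Fedorenko, ``A method for fast
  computation of the Fourier transform over a finite field,''
  \emph{Probl. Inf. Transm.}, vol.~39, 2003.

\bibitem{WY} X.~Wu and Z.~Yan, ``Computational complexity of
  cyclotomic fast Fourier transforms over characteristic-2 fields,''
  arXiv:1108.4168, 2011.

\bibitem{CC} D.~V. Chudnovsky and G.~V. Chudnovsky, ``Algebraic
  complexities and algebraic curves over finite fields,''
  \emph{J. Complexity}, vol.~4, 1988.

\bibitem{Survey} S.~Ballet, J.~Chaumine, J.~Pieltant, M.~Rambaud,
  H.~Randriambololona, and R.~Rolland, ``On the tensor rank of
  multiplication in finite extensions of finite fields and related
  issues in algebraic geometry,'' arXiv:1906.07456, 2019.

\bibitem{GM} S.~Gao and T.~Mateer, ``Additive fast Fourier transforms
  over finite fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

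\bibitem{SBG} S.~Samanta, M.~Badakhshan, and G.~Gong, ``On the
  additive FFT techniques over binary extension fields,''
  arXiv:2608.20855, 2026.

\bibitem{Fedorenko} S.~V. Fedorenko, ``A novel method for computation
  of the discrete Fourier transform over characteristic two finite
  field of even extension degree,'' arXiv:1112.1639, 2011.

\bibitem{Winograd} S.~Winograd, ``Some bilinear forms whose
  multiplicative complexity depends on the field of constants,''
  \emph{Math. Systems Theory}, vol.~10, 1977.

\bibitem{AW} L.~Auslander and S.~Winograd, ``The multiplicative
  complexity of certain semilinear systems defined by polynomials,''
  \emph{Adv. Appl. Math.}, vol.~1, 1980.

\bibitem{AFW} L.~Auslander, E.~Feig, and S.~Winograd, ``The
  multiplicative complexity of the discrete Fourier transform,''
  \emph{Adv. Appl. Math.}, vol.~5, 1984.

\bibitem{LSW} A.~Lempel, G.~Seroussi, and S.~Winograd, ``On the
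  complexity of multiplication in finite fields,''
  \emph{Theoret. Comput. Sci.}, vol.~22, 1983.

\bibitem{Bshouty} N.~H. Bshouty, ``A lower bound for the
  multiplication of polynomials modulo a polynomial,''
  \emph{Inform. Process. Lett.}, vol.~41, 1992.

\bibitem{BD} M.~R. Brown and D.~P. Dobkin, ``An improved lower bound
  on polynomial multiplication,'' \emph{IEEE Trans. Comput.},
  vol.~C-29, 1980.

\bibitem{MZ} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the
  product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61,
  2015.

\bibitem{KLP} T.~Kasami, S.~Lin, and W.~W. Peterson, ``New
  generalizations of the Reed--Muller codes---Part I: Primitive
  codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.

\bibitem{GW} V.~Guruswami and M.~Wootters, ``Repairing Reed--Solomon
  codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\end{thebibliography}

\end{document}
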